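# A Short Proof of a Corrected Convergence Rate for Kernel-Based Sequential Greedy Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the generalization bound of Wang, Wei, and Pan for kernel-based greedy regression. The bound is false as printed: it omits a hypothesis error, and two of its terms are wrongly scaled. We give counterexamples and prove the corrected bound for all parameter values, keeping the published rate and the published constant 1280. The proof is self-contained and uses the covering number at a single radius. A Gaussian average replaces symmetrization, chaining, and Talagrand's inequality.

## 1. Introduction

Many kernel methods build their estimator from kernel functions centered at the sample points [1–3]. Wang, Wei, and Pan [4] proposed selecting these functions greedily. Their main result, [4, Theorem 2.4], bounds the generalization error of the resulting algorithm, and it is the subject of this paper.

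We first fix the setting. Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a distribution $\rho$ on $\mathcal X\times[-M,M]$. Write $f_\rho(x)=E(y\mid x)$ and
$$
\mathcal E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .
$$
The excess errors are
$$
\mathcal R(f)=\mathcal E(f)-\mathcal E(f_\rho)=\int (f-f_\rho)^2\,d\rho,\qquad \mathcal R_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho). \tag{1.1}
$$

Let $K\neq0$ be a Mercer kernel on $\mathcal X$, and let $\kappa^2=\sup_xK(x,x)$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable and consists of continuous functions, with $\|f\|_\infty\le\kappa\|f\|_K$. Put $K_u=K(u,\cdot)$ and $\mathcal B_r=\{f:\|f\|_K\le r\}$. For a set of centers $U\subset\mathcal X$, let $\mathcal D_U=\{\pm K_u:u\in U\}$, and let $CO(U)$ be the set of countable convex combinations of elements of $\mathcal D_U$. Then $0\in\beta\, CO(U)\subset\mathcal B_{\kappa\beta}$ for every $\beta>0$.

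**Definition 1.1.** The projection of a function $f$ is $\pi f=\max\{-M,\min\{f,M\}\}$.

Given $\beta>0$, the greedy algorithm starts from $\hat f^0_\beta=0$. At step $\tau\ge1$, it takes $\hat f_\beta^\tau$ to minimize $\mathcal E_{\mathbf z}$ over
$$
\bigl\{(1-\alpha)\hat f_\beta^{\tau-1}+\alpha\beta' h:\ h\in\mathcal D_U,\ 0\le\alpha\le1,\ 0\le\beta'\le\beta\bigr\}. \tag{1.2}
$$
The algorithm of [4] is the case $U=\{x_1,\dots,x_n\}$. We also allow $U$ to be any fixed nonempty closed subset of $\mathcal X$.

The analysis in [4] quotes its main step from [5]. That step is a localized empirical process inequality, of the kind obtained from Talagrand's inequality and chaining. The recent analysis of a related boosting algorithm in [6] also uses Talagrand's inequality. Offset Rademacher complexity [7] avoids it, but reaches covering number bounds through symmetrization, contraction, and chaining. Here we prove an exponential inequality for one fixed function and average it over a Gaussian measure. A comparison of volumes bounds the cost of this averaging.

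The ingredients have precedents. The change of measure is the PAC-Bayesian argument [8, 9], and Audibert and Catoni [10] used it with Gaussian perturbations for linear least squares. A complexity of the form “squared norm plus log-determinant” appears in [11]. Unbiased random approximation is used for greedy regression in [12]. Selecting points of largest variance is a standard device in experimental design [13, 14], and Li and Siegel [15] compare greedy selections with entropy through volumes. Our contribution is to combine these ideas so that one empirical covering number gives the whole uniform estimate.

## 2. Main Result

As in [4], fix a sequence $(u_i)$ in $\mathcal X$, and let $f_\beta^*$ minimize $\mathcal E$ over $\beta\,CO(\{u_i\})$. Our proof uses only that $f^*_\beta$ is a nonrandom element of this set. We split the error as
$$
\begin{aligned}
\mathcal R(\pi\hat f^t_\beta)={}&\bigl\{\mathcal R(\pi\hat f^t_\beta)-2\mathcal R_{\mathbf z}(\hat f^t_\beta)\bigr\}+2\bigl\{\mathcal R_{\mathbf z}(f^*_\beta)-2\mathcal R(f^*_\beta)\bigr\}\\
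&+2\bigl\{\mathcal E_{\mathbf z}(\hat f^t_\beta)-\mathcal E_{\mathbf z}(f^*_\beta)\bigr\}+4\mathcal R(f^*_\beta).
\end{aligned}\tag{2.1}
$$
The first line is the sample error. The second consists of the hypothesis error and the approximation error.

**Definition 2.1.** The empirical covering number $\mathcal N_2(\mathcal F,\epsilon)$ is the least $N$ such that, for all $k\ge1$ and $v_1,\dots,v_k\in\mathcal X$, the set $\{(f(v_j))_{j=1}^k:f\in\mathcal F\}$ can be covered by $N$ closed Euclidean balls of radius $\epsilon\sqrt k$.

**Assumption 2.2.** For some $p\in(0,2)$ and $c_{p,K}>0$, one has $\log\mathcal N_2(\mathcal B_1,\epsilon)\le c_{p,K}\epsilon^{-p}$ for all $\epsilon>0$.

Under this assumption, [4, Theorem 2.4] asserts that, for $U=\{x_1,\dots,x_n\}$ and with confidence $1-\delta$,
$$
\begin{aligned}
\mathcal R(\pi\hat f^t_\beta)\le{}&4\mathcal R(f^*_\beta)+\frac{32\beta^2}{t}+\frac{4(3M+\kappa^2\beta)^2}{n}\log\frac2\delta\\
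&+1280M^2\Bigl(\frac{c_{p,K}(4M\kappa\beta)^p}{n}\Bigr)^{2/(2+p)}\log\frac2\delta .
\end{aligned}\tag{2.2}
$$
This assertion is false.

**Example 2.3.** Take $\mathcal X=[0,1]$, $K(x,u)=xu$, $u_1=1$, and $M=\beta=1$. Then $\kappa=1$ and $\mathcal N_2(\mathcal B_1,\epsilon)\le\lceil1/\epsilon\rceil$, so Assumption 2.2 holds with $p=c_{p,K}=1$.

Let $\rho$ be the point mass at $(1/2,1/2)$. The function $K_1$ fits exactly, so $\mathcal R(f_\beta^*)=0$, and the right side of (2.2) tends to zero as $n,t\to\infty$. But every sample center equals $1/2$, so $|\hat f^t_\beta(1/2)|\le1/4$. Hence $\mathcal R(\pi\hat f^t_\beta)\ge1/16$ for all $n$ and $t$.

Requiring full support does not help. Let $y=x$, where $x$ has density $4(1-x)^3$. For $n\ge2$, with probability $(1-1/n)^n\ge1/4$, all $x_i$ are at most $1-n^{-1/4}$. The same is then true of the slope of $\hat f^t_\beta$, and so $\mathcal R(\pi\hat f^t_\beta)\ge n^{-1/2}/15$. For $t=n$ and $\delta=1/8$, (2.2) would give $O(n^{-2/3})$.

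The faulty step is [4, Proposition 3.5]. It compares the greedy iterate with $f^*_\beta$, which need not lie in the convex hull that the algorithm searches. The omitted quantity is
$$
\Delta_{\mathbf z}=\max\Bigl\{0,\ \inf_{g\in\beta\, CO(U)}\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f^*_\beta)\Bigr\}. \tag{2.3}
$$
We can now state the corrected theorem.

**Theorem 2.4.** *Suppose that Assumption 2.2 holds, and put $\bar M=\max\{M,1/2\}$. For all $\beta>0$, $n,t\ge1$, and $0<\delta<1$, with confidence $1-\delta$,*
$$
\begin{aligned}
\mathcal R(\pi\hat f^t_\beta)\le{}&4\mathcal R(f^*_\beta)+2\Delta_{\mathbf z}+\frac{8\kappa^4\beta^2}{t}+\frac{2(3M+\kappa^2\beta)^2}{n}\log\frac2\delta\\
&+1280\bar M^2\Bigl(\frac{c_{p,K}(4\bar M\kappa\beta)^p}{n}\Bigr)^{2/(2+p)}\log\frac2\delta .
\end{aligned}\tag{2.4}
$$
*In particular, let $\kappa^2\le2$ and $M\ge1/2$. Then (2.2) holds once $2\Delta_{\mathbf z}$ is added to its right side. It holds exactly as printed if $f_\beta^*\in\beta\,CO(U)$, for instance if $U=\mathcal X$.*

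The term $\Delta_{\mathbf z}$ equals $1/16$ for the point mass in Example 2.3, so its coefficient cannot be reduced below $1$. For sample centers, replacing each $u_i$ by a sample point gives
$$
\Delta_{\mathbf z}\le2\beta(M+\kappa^2\beta)\sup_i\min_j\|K_{u_i}-K_{x_j}\|_\infty .
$$
The conditions on $\rho$ and $\mathcal X$ in [1–3] serve to control quantities of this kind.

The two changes of scaling are also needed, even when $U=\mathcal X$. To see this, let $x$ be uniform on an $m$-point set $\mathcal X=\{u_i\}$, so that Assumption 2.2 holds for every kernel.

- **Dependence on $\kappa$.** Take $m=2$, $K(x,u)=20\cdot\mathbf 1_{x=u}$, $\beta=1/20$, $M=1$, $y\equiv1/2$, and $t=1$. The estimator vanishes at one of the two points, so its excess error is at least $1/8$. The right side of (2.2) tends to $0.08$ as $n\to\infty$.
- **Small $M$.** Multiplying $y,M,\beta$ by $\lambda$ multiplies the last term of (2.2) by $\lambda^{2+4p/(2+p)}$ and every other term by $\lambda^2$. If (2.2) held for all $M$, letting $\lambda\to0$ would therefore delete its last term. Now take $K(x,u)=\mathbf 1_{x=u}$, $M=\beta=1$, and $t=n^2$, and let $y$ be an independent random sign. With probability tending to one, the estimator is within $O(1/n)$ of the mean response at each point. Thus $n\mathcal R(\pi\hat f^t_\beta)$ converges in law to $\chi^2_m$. For large $m$, this contradicts the remaining bound $64\log(2/\delta)+o(1)$.

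If $f_\rho\in\beta\,CO(\{u_i\})$ for a fixed $\beta$ and $t\ge n$, then (2.4) is $2\Delta_{\mathbf z}+O(n^{-2/(2+p)})$. For growing $\beta$ we obtain the following rate.

**Corollary 2.5.** *Suppose also that $\mathcal R(f^*_\beta)\le c_\gamma\beta^{-\gamma}$ for some $\gamma>0$ and all $\beta\ge1$. Take $t\ge n$ and $\beta=n^\theta$, where*
$$
\theta=\min\Bigl\{\frac1{2+\gamma},\ \frac2{2p+(2+p)\gamma}\Bigr\}.
$$
*Then $\mathcal R(\pi\hat f^t_\beta)\le2\Delta_{\mathbf z}+Cn^{-\gamma\theta}\log(2/\delta)$ with confidence $1-\delta$, where $C$ does not depend on $n,t,\delta$.*

Indeed, this choice makes both $\beta^2/n$ and $(\beta^p/n)^{2/(2+p)}$ at most $\beta^{-\gamma}$.

## 3. Proof of Theorem 2.4

We bound the three expressions in braces in (2.1). Both parts of the sample error come from the following standard computation for a single function.

**Lemma 3.1.** *Let $f$ be a fixed bounded measurable function, let $B\ge(3M+\|f\|_\infty)^2$, and let $|s|\le1$. Then*
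$$
E\exp\Bigl\{\frac nB\bigl(s\mathcal R_{\mathbf z}(f)-(s+s^2)\mathcal R(f)\bigr)\Bigr\}\le1 .
$$

*Proof.* The quantity $n\mathcal R_{\mathbf z}(f)$ is a sum of $n$ independent copies of
$$
\xi=(f(x)-f_\rho(x))\,(f(x)+f_\rho(x)-2y).
$$
Both factors are at most $\sqrt B$ in absolute value. Hence $|\xi|\le B$ and $E\xi^2\le B\mathcal R(f)$, while $E\xi=\mathcal R(f)$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$
Ee^{s\xi/B}\le1+(s+s^2)\mathcal R(f)/B\le e^{(s+s^2)\mathcal R(f)/B}.
$$
Raise this to the power $n$. ∎

**Proposition 3.2.** *With confidence $1-\delta$,*
$$
\mathcal R_{\mathbf z}(f^*_\beta)-2\mathcal R(f^*_\beta)\le\frac{(3M+\kappa^2\beta)^2}{n}\log\frac1\delta .
$$

*Proof.* We have $\|f^*_\beta\|_\infty\le\kappa^2\beta$. Apply Lemma 3.1 with $s=1$, and then Markov's inequality. ∎

For the uniform estimate, we perturb each $f\in\mathcal B_r$ by a Gaussian function. The perturbation must have small variance at every point, and all the perturbed laws must be close to one fixed measure. The next lemma gets both properties from one determinant. It does not involve the sample.

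**Lemma 3.3.** *Let $r,\epsilon>0$, and let $k\ge1$ be an integer with $\mathcal N_2(\mathcal B_r,\epsilon)\le e^k$. Let $V\neq\{0\}$ be a finite-dimensional subspace of $\mathcal H_K$. There are nondegenerate Gaussian measures $\mu$ and $\nu_f$ on $V$, for $f\in\mathcal B_r\cap V$, such that $\nu_f$ has mean $f$ and*
$$
\sup_{x\in\mathcal X}\int(g(x)-f(x))^2\,d\nu_f(g)\le29\epsilon^2,\qquad \int\log\frac{d\nu_f}{d\mu}\,d\nu_f\le\frac{9k}4 . \tag{3.1}
$$

*Proof.* Let $\phi_1,\dots,\phi_m$ be an orthonormal basis of $V$, and put
$$
\psi(x)=\frac{r}{\epsilon\sqrt k}\,(\phi_1(x),\dots,\phi_m(x))^{\mathsf T}.
$$
Identify $w\in\mathbb R^m$ with the function $\epsilon\, w^{\mathsf T}\psi\in V$. Then $\mathcal B_r\cap V$ becomes the ball $|w|^2\le k$.

Start from $A_0=I_m$. For $j=1,\dots,k$, let $v_j$ maximize $\psi(x)^{\mathsf T}A_{j-1}^{-1}\psi(x)$ over $\mathcal X$, and set $A_j=A_{j-1}+\psi(v_j)\psi(v_j)^{\mathsf T}$. Write $A=A_k$. Since $A^{-1}\preceq A_{j-1}^{-1}$, the determinant formula for a rank-one update gives
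$$
\det A=\prod_{j=1}^k\bigl(1+\psi(v_j)^{\mathsf T}A_{j-1}^{-1}\psi(v_j)\bigr)\ge\bigl(1+\psi(x)^{\mathsf T}A^{-1}\psi(x)\bigr)^k\quad\text{for all }x. \tag{3.2}
$$

Let $\Psi$ be the $k\times m$ matrix with rows $\psi(v_j)^{\mathsf T}$, so that
$$
\det A=\det(I_m+\Psi^{\mathsf T}\Psi)=\det(I_k+\Psi\Psi^{\mathsf T}).
$$
For $|a|\le1$, the vector $\epsilon\sqrt k\,\Psi a$ lists the values of $r\sum_i a_i\phi_i\in\mathcal B_r$ at $v_1,\dots,v_k$. Thus $\{\Psi a:|a|\le1\}$ is covered by at most $e^k$ unit balls. Consequently the ellipsoid
$$
\{\Psi a+b:\ |a|^2+|b|^2\le1\}\subset\mathbb R^k
$$
is covered by at most $e^k$ balls of radius $2$. Its volume is $\det(I_k+\Psi\Psi^{\mathsf T})^{1/2}$ times that of the unit ball. Therefore
$$
\det A\le(2e)^{2k}\le30^k. \tag{3.3}
$$

Take $\mu=N(0,I_m)$, and take $\nu_f=N(w,A^{-1})$ when $f$ corresponds to $w$. Under $\nu_f$, the variance of $g(x)$ is $\epsilon^2\psi(x)^{\mathsf T}A^{-1}\psi(x)$. By (3.2) and (3.3), this is at most $29\epsilon^2$. Finally, the Gaussian densities and $A\succeq I_m$ give
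$$
\int\log\frac{d\nu_f}{d\mu}\,d\nu_f=\frac12\bigl(|w|^2+\log\det A+\operatorname{tr}A^{-1}-m\bigr)\le\frac k2(1+\log30)\le\frac{9k}4 .\qquad∎
$$

**Proposition 3.4.** *Let $r,\epsilon,k$ be as in Lemma 3.3. With confidence $1-\delta$, every $f\in\mathcal B_r$ satisfies*
$$
\mathcal R(\pi f)-2\mathcal R_{\mathbf z}(f)\le145\epsilon^2+\frac{128M^2}{n}\Bigl(\frac{9k}4+\log\frac1\delta\Bigr). \tag{3.4}
$$

*Proof.* Fix $V$, $\mu$, and $\nu_f$ as in Lemma 3.3, and set
$$
\Phi(g)=\frac n{128M^2}\Bigl(\frac32\mathcal R(\pi g)-2\mathcal R_{\mathbf z}(g)\Bigr).
$$
Apply Lemma 3.1 to $\pi g$ with $B=16M^2$ and $s=-1/4$. Since $\mathcal R_{\mathbf z}(\pi g)\le\mathcal R_{\mathbf z}(g)$, it gives $Ee^{\Phi(g)}\le1$ for each fixed $g$. By Fubini's theorem and Markov's inequality, $\int e^\Phi d\mu\le1/\delta$ with confidence $1-\delta$. On this event, Jensen's inequality gives, for all $f\in\mathcal B_r\cap V$ at once,
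$$
\int\Phi\,d\nu_f=\int\log\frac{d\nu_f}{d\mu}\,d\nu_f+\int\log\Bigl(e^\Phi\frac{d\mu}{d\nu_f}\Bigr)d\nu_f\le\frac{9k}4+\log\frac1\delta . \tag{3.5}
$$

We now remove the perturbation. Under $\nu_f$, each $g(x_i)$ has mean $f(x_i)$ and variance at most $29\epsilon^2$, so
$$
\mathcal R_{\mathbf z}(f)\ge\int\mathcal R_{\mathbf z}(g)\,d\nu_f-29\epsilon^2 .
$$
Also, $|\pi f-\pi g|\le|f-g|$ and $(a+b)^2\le\frac32a^2+3b^2$. By (1.1) and (3.1),
$$
\mathcal R(\pi f)\le\frac32\int\mathcal R(\pi g)\,d\nu_f+87\epsilon^2 .
$$
These two inequalities and (3.5) give (3.4) on $\mathcal B_r\cap V$.

Finally, let $V$ run through an increasing sequence of subspaces with dense union. The events that (3.4) holds on $\mathcal B_r\cap V$ decrease, so their intersection has probability at least $1-\delta$. On that intersection, (3.4) extends to $\mathcal B_r$ by continuity. ∎

The hypothesis error is handled by the classical argument for relaxed greedy approximation [16–18], which we give in full.

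**Proposition 3.5.** *For every sample,*
$$
\mathcal E_{\mathbf z}(\hat f^t_\beta)-\mathcal E_{\mathbf z}(f^*_\beta)\le\Delta_{\mathbf z}+\frac{4\kappa^4\beta^2}{t+1}.
$$

*Proof.* Fix $g\in\beta\,CO(U)$ and put $D_\tau=\mathcal E_{\mathbf z}(\hat f^\tau_\beta)-\mathcal E_{\mathbf z}(g)$. Write $g=\beta E_hh$ for a random $h\in\mathcal D_U$. A minimum is at most an average, and $\|h\|_\infty\le\kappa^2$. Hence, for $0\le\alpha\le1$,
$$
\mathcal E_{\mathbf z}(\hat f^\tau_\beta)\le E_h\,\mathcal E_{\mathbf z}\bigl((1-\alpha)\hat f^{\tau-1}_\beta+\alpha\beta h\bigr)\le\mathcal E_{\mathbf z}\bigl((1-\alpha)\hat f^{\tau-1}_\beta+\alpha g\bigr)+\alpha^2\kappa^4\beta^2 .
$$
By convexity, $D_\tau\le(1-\alpha)D_{\tau-1}+\alpha^2\kappa^4\beta^2$. The choice $\alpha=2/(\tau+1)$ yields
$$
\tau(\tau+1)D_\tau\le(\tau-1)\tau D_{\tau-1}+4\kappa^4\beta^2 .
$$
Summing over $\tau\le t$ gives $D_t\le4\kappa^4\beta^2/(t+1)$. Since $g$ was arbitrary, the claim follows from (2.3). ∎

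*Proof of Theorem 2.4.* Put
$$
r=\kappa\beta,\qquad \eta=\Bigl(\frac{c_{p,K}(4\bar Mr)^p}{n}\Bigr)^{1/(2+p)},\qquad \epsilon=\frac{\eta}{4\bar M},\qquad L=\log\frac2\delta .
$$
Then $\hat f^t_\beta,f^*_\beta\in\mathcal B_r$, $\epsilon\le\bar M\eta$, and $L>2/3$. The last term of (2.4) is $1280\bar M^2\eta^2L$, and Assumption 2.2 gives
$$
\log\mathcal N_2(\mathcal B_r,\epsilon)\le c_{p,K}(r/\epsilon)^p=n\eta^2 .
$$

Suppose first that $n\eta^2<1$. At any one point, the values of the functions in $\mathcal B_r$ form a symmetric interval covered by two intervals of length $2\epsilon$. Hence $\|f\|_\infty\le2\epsilon$ on $\mathcal B_r$, and
$$
\mathcal R(\pi\hat f^t_\beta)\le\mathcal R(\hat f^t_\beta)\le2\mathcal R(f^*_\beta)+32\epsilon^2,
$$
which implies (2.4).

Otherwise take $k=\lceil n\eta^2\rceil\le2n\eta^2$. Apply Propositions 3.2 and 3.4, each with $\delta/2$ in place of $\delta$. The right side of (3.4) is then at most
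$$
(145+576+128L)\,\bar M^2\eta^2\le1280\bar M^2\eta^2L .
$$
Substituting these two estimates and Proposition 3.5 into (2.1) gives (2.4). ∎
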